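# The Breakdown of Robust Locally Weighted Regression

Claude

*Autonomous unpublished manuscript*

Robust locally weighted regression (lowess) starts from a least squares smooth and reweights it $t$ times. We ask how many wild responses are needed to carry the result to infinity. Suppose the span $f$ lies strictly between $1/2$ and $1$, the weight function is continuous, and the scatterplot is large and noisy, with abscissas that fill an interval. Then, for any degree, the answer is exactly $t+1$ for all $t$ up to a fixed fraction of the sample size. We also give matching bounds on how far wild values of a given size can move the smooth. For local constant and local linear fits with smaller spans, no amount of iteration helps. Two wild values defeat every $t$ when the abscissas are equally spaced and the span covers at most half of them. Three do so for unequal spacing when $f<1/4$. The threshold $1/2$ comes from the median in the robustness weights, and a higher quantile moves it.

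KEY WORDS: Breakdown point; Lowess; Iterated weighted least squares; Masking; Smoothing.

## 1. INTRODUCTION

The first scatterplot in Cleveland (1979) has 50 equally spaced points. It is smoothed by local lines with span $f=.5$ and $t=2$ robustness iterations. Suppose its 25th response is replaced by a very large number $M$. The first iteration rejects that point together with all its neighbors, so nothing is left in its window. If, as is customary, an empty window returns the observation itself, the second iteration readmits the wild value with full weight. The final fitted value is then at least $M/23$ minus a constant. With $f=2/3$ and a large sample this cannot happen, and two wild values are also harmless, but three are not.

Cleveland concluded from experiments that two iterations nearly always suffice, and he treated $f$ as a matter of smoothness. In this article we determine what protection these two parameters give. Call the least number of responses whose replacement can make the smooth unbounded the *breakdown number* (Donoho and Huber 1983).

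Let $1/2<f<1$, and let the scatterplot be large and noisy in the sense of Section 2. We show that there are constants $\varepsilon>0$ and $C$ with the following property. If $m\le\varepsilon n$ of the $n$ responses are replaced by values of size at most $M$, the smooth stays below $C$ when $m\le t$. When $m>t$, its largest possible size lies between

$$
M\left(\frac{m}{4n(t+1)}\right)^{t+1}-C
\qquad\text{and}\qquad
M\left(\frac{Cm}{n(t+1)}\right)^{t+1}+C .
$$

Thus each iteration buys exactly one wild value. Against a small fixed fraction of wild values in a large enough sample, the number of iterations needed is asymptotic to $\log M/\log\log M$. The leading constant is 1, whatever the degree, the span, and the weight function. For smaller spans we construct two or three wild values that keep a local constant or linear smooth unbounded at every iteration.

It has long been remarked that the least squares start leaves lowess sensitive to outliers; we recall the remark being credited to M. Mächler. Giloni and Simonoff (2001) study the breakdown of local polynomial fits based on robust criteria. Rousseeuw and Croux (1994) study $k$-step M-estimates of location that begin from a robust estimate. For a single linear regression, Bhatia, Jain, and Kar (2015) prove geometric convergence of iterated hard thresholding under corrupted responses. Iteration counts of the form $\log/\log\log$ also arise in Radzik's (1992) analysis of Newton's method for fractional programs. The masking of small outliers by large ones is a classical idea. We know of no earlier determination of the breakdown number of lowess, of its dependence on the span, or of the number of iterations required.

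Section 2 describes the procedure and the assumptions. Section 3 illustrates the two ways in which it fails, and Section 4 draws the consequences for choosing parameters. The theorems are stated and proved in Sections 5 and 6.

## 2. THE PROCEDURE AND ITS BREAKDOWN NUMBER

The rough idea is as follows. Lowess gives nearly full weight to half of the points, but it does not control where they lie. If a window holds more than half of the data, it must contain many of these points. No single response then has much influence, and each iteration removes the largest wild value still in use. A smaller window can lose all of its good points.

We now give the details. Let $W$ be continuous and even, nonincreasing on $[0,\infty)$, positive on $(-1,1)$, and zero elsewhere, with $W(0)=1$. Tricube is an example. Let $r$ be the integer nearest to $fn$. Let $h(x)$ be the $r$th smallest of the numbers $|x-x_k|$, and put

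$$
w_k(x)=W\big((x_k-x)/h(x)\big).
$$

The *window* of $x$ is the set of $k$ with $|x_k-x|<h(x)$. It has fewer than $r$ members. Note that $|h(x)-h(x')|\le|x-x'|$.

Start with $\delta_k^{(0)}=1$ for all $k$. For $j=0,1,\ldots,t$ carry out these steps.

1. Fit a polynomial of degree $d$ by least squares with weights $\delta^{(j)}_kw_k(x_i)$. Let $\hat y_i^{(j)}$ be its value at $x_i$, and let $e_i^{(j)}=y_i-\hat y_i^{(j)}$.
2. Let $s_j$ be the $\alpha$ quantile of the $|e_i^{(j)}|$, defined as the average of the order statistics of ranks $\lceil\alpha n\rceil$ and $\lfloor\alpha n\rfloor+1$.
3. Put $\delta_k^{(j+1)}=B(e_k^{(j)}/6s_j)$, where $B(u)=(1-u^2)^2$ for $|u|<1$ and $B(u)=0$ otherwise.

The smooth is $\hat y^{(t)}$. Cleveland's procedure is the case $\alpha=1/2$. We allow $1/2\le\alpha<1$, since this shows where the threshold comes from. Three properties of the quantile will be used.

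- (Q1) At least $\alpha n$ of the $|e_i^{(j)}|$ are at most $s_j$.
- (Q2) If more than $\alpha n$ of them are at most $b$, then $s_j\le b$.
- (Q3) If fewer than $\alpha n$ of them vanish, then $s_j>0$.

Degenerate cases need conventions. If $s_j=0$, zero residuals get weight 1 and the others get weight 0. If too few abscissas have positive weight to determine the polynomial, its degree is lowered until they do. If none has positive weight, $\hat y_i^{(j)}=y_i$. Apart from numerical tolerances, these are the conventions we recall from the program of Cleveland (1981). Our results concern exact arithmetic.

Let $(x_i,y_i^0)$ be the clean data. Define $D(m,M,t)$ to be the supremum of $\max_i|\hat y_i^{(t)}|$ over all ways of replacing at most $m$ of the $y_i^0$ by numbers in $[-M,M]$. The breakdown number $m^*(t)$ is the least $m$ for which $D(m,M,t)$ is unbounded in $M$.

For the large-sample results there is a clean scatterplot for each $n$, and we assume the following.

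*Condition A.* The $x_i$ lie in $[0,1]$, and $n^{-1}\sum|y_i^0|\le1$. The empirical distribution of the $(x_i,y_i^0)$ converges weakly to the law of a pair $(X,Y)$. The distribution function $F$ of $X$ is continuous, and is strictly increasing on $[0,1]$. Finally, $P(Y=\psi(X))=0$ for every continuous function $\psi$.

The last requirement says that the data are noisy. Consider the usual model $y_i^0=g(x_i)+\epsilon_i$ with $g$ continuous. Let the $\epsilon_i$ be independent draws from a continuous distribution with finite mean. Let the $x_i$ be equally spaced, or sampled from $F$ independently of the errors. Then Condition A holds almost surely for large $n$, after a change of units. Constants below may depend on $f$, $\alpha$, $d$, $W$, and the sequence of clean scatterplots.

## 3. EXAMPLES

### 3.1 An Emptied Window

Return to the example of Section 1, in which $n=50$ and $r=25$. The wild value $y_{25}=M$ enters the initial fits at $x_{14},\ldots,x_{36}$ and no others. These 23 points are fewer than half of the data, so $s_0$ stays bounded as $M$ grows, while all 23 residuals grow in proportion to $M$. All 23 points are rejected, and they make up the whole window of $x_{25}$.

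One might blame the convention for empty windows, but a second wild value makes it irrelevant. Choose $y_{26}$ so that the initial fit at $x_{25}$ is exactly $M$. Then $y_{25}$ keeps full weight while its neighbors are rejected. From then on it is alone in its window, it is fitted exactly, and it keeps its neighbors out. This is proved in Section 6.

### 3.2 A Staircase

As an illustration only, replace the local fit by a global weighted mean. Let the clean responses be 0, and let the wild values be $M_0\gg M_1\gg\cdots\gg M_t$. The first fit and the median absolute residual are both about $M_0/n$, so the first iteration rejects only $M_0$. The second rejects only $M_1$, and so on. After $t$ iterations $M_t$ is still in use.

For a local fit, a wild value need not inflate the median residual, so the staircase has to be built differently. In Section 5 each step is placed exactly on the smooth produced by the step before it.

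## 4. CHOOSING $t$, $f$, AND $\alpha$

The statements in this section follow from Theorems 1 and 2 and are subject to their assumptions.

### 4.1 Choosing $t$

For $1/2<f<1$ and large $n$, the choice $t=2$ withstands any two wild values but not three. The common choice $f=2/3$, $t=3$ withstands three but not four. Prolonged iteration does give a positive breakdown fraction, since $m$ iterations dispose of any $m\le\varepsilon n$ wild values. These are worst-case statements. The harmful configurations are carefully tuned, which is consistent with the good record of small $t$ in experiments.

### 4.2 Choosing $f$ and $\alpha$

The guarantee requires $f+\alpha>1$. With the median, the recommended starting value $f=.5$ just fails this requirement. For equally spaced abscissas and $d\le1$ the requirement cannot be dropped. For any fixed $f<1$, taking $\alpha=1-f/2$ restores the guarantee at no extra computational cost. The price is a wider cutoff, so moderate outliers are downweighted less.

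We do not determine the best value of $\varepsilon$. Below the threshold we also leave open the case $d\ge2$, and the case of unequal spacing with $(1-\alpha)/2\le f\le1-\alpha$.

## 5. THE LARGEST DISPLACEMENT WHEN $f+\alpha>1$

Call $\delta\in[0,1]^n$ *admissible* if at least $\alpha n$ of its entries are at least $\beta=(35/36)^2$. By (Q1), every $\delta^{(j)}$ is admissible, whatever the responses. Let $\phi(u)=(1,u,\ldots,u^d)'$ and

$$
G(x)=n^{-1}\sum_k\delta_kw_k(x)\phi(x_k)\phi(x_k)',\qquad
L(x,u)=W\!\left(\frac{u-x}{h(x)}\right)\phi(x)'G(x)^{-1}\phi(u).
$$

When $G(x)$ is invertible, the fitted value at $x$ is

$$
\hat y(x)=n^{-1}\sum_k\delta_kL(x,x_k)\,y_k. \tag{5.1}
$$

We begin with a lemma that controls $L$ for all admissible weights at once. The value $\alpha=1$ is permitted in the lemma. That case covers the initial fit for every $f>0$.

*Lemma 1:* Suppose Condition A holds and $f+\alpha>1$. For all large $n$, all admissible $\delta$, and all $x\in[0,1]$, the matrix $G(x)$ is invertible. The resulting functions $L$ on $[0,1]^2$ are equicontinuous, are bounded in absolute value by a constant $C_0$, and satisfy $L(x,x)\ge1$.

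*Proof:* Put $\eta=f+\alpha-1$. The empirical distribution function of the $x_i$ converges uniformly to the continuous function $F$. Hence there is $\rho\in(0,1)$ such that, for large $n$, no closed interval of length $2\rho$ contains more than $\eta n/(2d+4)$ abscissas. In particular $\rho<h(x)\le1$.

Let $b$ be a unit vector, and factor $P(u)=b'\phi(u)$ as $c\prod_l(u-z_l)$. Then $1\le|c|\prod_l(1+|z_l|)$. If $u\in[0,1]$ and $|u-z_l|\ge\rho$, then

$$
1+|z_l|\le2+|u-z_l|\le(1+2/\rho)|u-z_l| .
$$

Thus $|P(u)|\ge(1+2/\rho)^{-d}$ whenever $u\in[0,1]$ is at distance at least $\rho$ from the real parts of all the roots.

The interval $[x-h(x),x+h(x)]$ contains at least $r$ abscissas. At least $r-(1-\alpha)n\ge\eta n-1/2$ of them have $\delta_k\ge\beta$. Discard those within $\rho$ of an endpoint of this interval or of the real part of a root. At most $\eta n/2$ are discarded, so at least $\eta n/4$ remain for large $n$. Each of these has $w_k(x)\ge W(1-\rho)$. Therefore

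$$
b'G(x)b\ge\tfrac14\,\eta\beta\,W(1-\rho)(1+2/\rho)^{-2d}>0 .
$$

So $G(x)^{-1}$ and $L$ are uniformly bounded. Since $W$ is uniformly continuous, $h>\rho$, and $h$ has Lipschitz constant 1, the weights are equicontinuous in $x$ and $u$. It follows that $G$, $G^{-1}$, and $L$ are equicontinuous. Finally, the first diagonal entry $G_{11}(x)$ is at most 1, and the Cauchy–Schwarz inequality gives $1\le G_{11}(x)\,\phi(x)'G(x)^{-1}\phi(x)\le L(x,x)$. ∎

The following theorem gives the largest displacement for every number of iterations.

*Theorem 1:* Suppose Condition A holds, $1/2\le\alpha<1$, and $1-\alpha<f<1$. There are constants $\varepsilon>0$, $C$, and $n_0$ such that the following hold for all $n\ge n_0$, $m\le\varepsilon n$, $M>0$, and $t\ge0$.

(a) If $m\le t$, then $D(m,M,t)\le C$.

(b) If $m\ge t+1$, then

$$
M\left(\frac{m}{4n(t+1)}\right)^{t+1}-C\;\le\;D(m,M,t)\;\le\;M\left(\frac{Cm}{n(t+1)}\right)^{t+1}+C .
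$$

In particular, $m^*(t)=t+1$ if $t+1\le\varepsilon n$, and $m^*(t)>\varepsilon n$ otherwise.

*Proof:* Put $a=2/(1-\alpha)$, $C_1=7C_0+6a$, and $C=4C_1$. Take $\varepsilon\le1/C$, which implies $\varepsilon\le(1-\alpha)/2$. We shall reduce $\varepsilon$ once more below.

*Upper bounds.* Let $O$ be the set of replaced indices, and let $T_j=\max_i|\hat y_i^{(j)}|$. By (5.1),

$$
T_j\le C_0\Big(1+n^{-1}\sum_{k\in O}\delta_k^{(j)}|y_k|\Big). \tag{5.2}
$$

If $M<2C_1$ this is at most $C$, so suppose $M\ge2C_1$.

Fewer than $n/a=(1-\alpha)n/2$ clean responses exceed $a$ in absolute value, and $m\le(1-\alpha)n/2$. So more than $\alpha n$ of the $|y_i|$ are at most $a$, and (Q2) gives $s_j\le T_j+a$. A point with $\delta_k^{(j+1)}>0$ has $|e_k^{(j)}|\le6s_j$, and hence

$$
|y_k|\le7T_j+6a. \tag{5.3}
$$

Define

$$
S(v)=n^{-1}\sum_{k\in O,\ |y_k|\le v}|y_k|,\qquad v_0=M,\qquad v_{j+1}=C_1\big(1+S(v_j)\big).
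$$

By induction from (5.2) and (5.3), every $k\in O$ with $\delta_k^{(j)}>0$ has $|y_k|\le v_j$, and $T_j\le v_{j+1}$. Also $v_1\le C_1+M/4\le v_0$. Since $S$ is nondecreasing, the sequence $v_j$ is nonincreasing.

Let $m_j$ be the number of $k\in O$ with $v_{j+1}<|y_k|\le v_j$. These sets are disjoint, so $\sum_j m_j\le m$. We have $S(v_j)\le m_jv_j/n+\varepsilon v_{j+1}$ and $C_1\varepsilon\le1/4$. Hence

$$
v_{j+1}\le2C_1+\theta_jv_j,\qquad\text{where }\ \theta_j=2C_1m_j/n\le1/2 .
$$

Iterating gives

$$
T_t\le v_{t+1}\le4C_1+M\prod_{j=0}^t\frac{2C_1m_j}{n}.
$$

If $m\le t$, one of the integers $m_0,\ldots,m_t$ is zero, which proves (a). In general their product is at most $(m/(t+1))^{t+1}$, which proves the upper bound in (b).

*Lower bound.* Reflecting the abscissas if necessary, suppose $F(1/2)\le1/2$. By Lemma 1, and because $f<1$, we can fix $\tau\in(0,1/4)$ so small that

$$
L(x,u)\ge1/2\ \text{ for } x,u\in[0,\tau],\qquad F(1-3\tau)-F(\tau)>f. \tag{5.4}
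$$

The first inequality holds for all large $n$ and all admissible weights. Reduce $\varepsilon$ so that $\varepsilon<F(\tau)$. For large $n$, the interval $[0,\tau]$ then contains at least $m$ abscissas. All replacements will be made there.

We first show that, for large $n$, no such replacement can make any $s_j$ vanish. Let $x\ge1/2-\tau$. If the window of $x$ contained an abscissa in $[0,\tau]$, then $x-h(x)<\tau$ and so $x+h(x)>1-3\tau$. The window would then contain every abscissa in $[\tau,1-3\tau]$. By (5.4) there are more than $r$ of these, which is impossible. So on $[1/2-\tau,1]$ the fit at any stage coincides with a function

$$
\psi_\delta(x)=n^{-1}\sum_{x_k>\tau}\delta_kL(x,x_k)\,y_k^0
$$

with $\delta$ admissible. By Lemma 1 these functions are uniformly bounded and equicontinuous on $[0,1]$.

Let $2\kappa=1/2-F(1/2-\tau)$, which is positive. We claim that, for large $n$, each $\psi_\delta$ passes through fewer than $\kappa n$ of the clean points. If not, the Arzelà–Ascoli theorem gives a sequence of counterexamples, with $n\to\infty$, converging uniformly to a continuous function $\psi$. Weak convergence, applied to closed sets, gives $P(|Y-\psi(X)|\le\zeta)\ge\kappa$ for every $\zeta>0$. This contradicts Condition A and proves the claim.

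For large $n$, at most $(1/2-\kappa)n$ abscissas lie below $1/2-\tau$. Thus fewer than $n/2$ residuals vanish at any stage, and $s_j>0$ by (Q3). By induction on $j$, each $\hat y^{(j)}$ is therefore a continuous function of the replacement values.

Now let $b=\lfloor m/(t+1)\rfloor\ge1$ and $\theta=b/(2n)$. Then $m/(4n(t+1))\le\theta\le1/2$. We may suppose $\theta^{t+1}M>2C_0$, since otherwise the lower bound is trivial. Choose disjoint sets $O_0,\ldots,O_t$, each consisting of $b$ indices with abscissas in $[0,\tau]$. Put $y_k=M$ for $k\in O_0$.

Let the responses on $O_1\cup\cdots\cup O_t$ range over the cube $[0,M]^{bt}$. Map the cube into itself by

$$
y_k\longmapsto\min\big\{M,\ \max\{0,\ \hat y_k^{(j-1)}\}\big\},\qquad k\in O_j,\quad1\le j\le t .
$$

This map is continuous, so it has a fixed point by Brouwer's theorem. (For $t=0$ there is nothing to choose.) Use the fixed point as the data.

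Define $a_0=M$ and $a_{j+1}=\theta a_j-C_0$. Then $a_j\ge\theta^jM-2C_0>0$ for $j\le t+1$. We show by induction that, for $0\le j\le t$,

$$
\delta_k^{(j)}=1\quad\text{and}\quad y_k\ge a_j\qquad\text{for all }k\in O_j. \tag{5.5}
$$

This is clear for $j=0$. Suppose it holds for $j$, and let $x_i\le\tau$. In (5.1), the points of $O_j$ contribute at least $ba_j/(2n)$, by (5.4). The other replaced points contribute nonnegative amounts. The clean points contribute at least $-C_0$. Together with (5.2), this gives

$$
0<a_{j+1}\le\hat y_i^{(j)}\le C_0(1+\varepsilon M)\le M. \tag{5.6}
$$

So if $j<t$, the truncation in the map has no effect on $O_{j+1}$, and $y_k=\hat y_k^{(j)}\ge a_{j+1}$ there. These points have zero residuals, and hence $\delta_k^{(j+1)}=1$. This completes the induction.

Taking $j=t$ in (5.6) gives $\hat y_i^{(t)}\ge\theta^{t+1}M-2C_0$, which proves the lower bound. ∎

The proof displaces every fitted value in $[0,\tau]$, so the damage covers a fixed fraction of the plot. The two bounds are also close enough to determine the required number of iterations to first order.

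*Corollary:* Under the assumptions of Theorem 1, let

$$
\Lambda=\frac{\log M}{\log\{(n/m)\log M\}} .
$$

Consider a sequence of values of $(n,m,M,t)$ with $n\ge n_0$, $1\le m\le\varepsilon n$, $M\to\infty$, and $(t+1)/\Lambda\to\gamma\in(0,\infty)$. If $\gamma>1$, then eventually $D(m,M,t)\le C+1$. If $\gamma<1$ and $m\ge t+1$ throughout, then $D(m,M,t)=M^{1-\gamma+o(1)}$.

*Proof:* Put $Q=(n/m)\log M$, which tends to infinity. Then $n(t+1)/m=(\gamma+o(1))Q/\log Q$. So for every constant $c>0$,

$$
(t+1)\log\frac{n(t+1)}{cm}=(\gamma+o(1))\Lambda\log Q=(\gamma+o(1))\log M .
$$

Apply Theorem 1 with $c=C$ and $c=1/4$. ∎

## 6. BREAKDOWN THAT ITERATION DOES NOT CURE

In this section $d$ is 0 or 1 and $x_1<\cdots<x_n$. Let $R=[r_l(x_i)]$ be the matrix of the initial fit, so that $\hat y^{(0)}=Ry$. The symbol $O(1)$ denotes a quantity bounded independently of $M$ and of the stage $j$; the bound may depend on the clean scatterplot.

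We use Jacobi's classical description of a least squares line with weights $v_l$. It is the average of the lines through pairs of points, the pair $(l,l')$ having weight proportional to $v_lv_{l'}(x_l-x_{l'})^2$. In particular, the coefficients of the responses in any fitted value are $O(1)$, whatever the weights.

*Lemma 2:* Let $k$ minimize $h(x_i)$ over $i$, and let $N$ be the window of $x_k$. Let $O$ be a subset of $N$ containing $k$. Suppose the following hold.

1. At most $(1-\alpha)n$ of the $n$ windows meet $O$.
2. $r_l(x_k)\ne0$ for some $l\in O\setminus\{k\}$.
3. There is a vector $z$ that vanishes off $O$, with $z_k=1$ and $z_l>1$ for $l\in O\setminus\{k\}$, such that $(I-R)z$ is zero at $k$ and nonzero at every other index in $N$.

Then for all sufficiently large $M$, the responses on $O$ can be replaced so that $\hat y_k^{(t)}=y_k=M$ for every $t\ge1$.

*Proof:* Put $y_l=Mz_l$ on $O$. By conditions 2 and 3, we can add a constant, independent of $M$, to one response in $O\setminus\{k\}$ so that $e_k^{(0)}=0$. We show by induction that there is $c>0$, independent of $j$, such that for all large $M$ and all $j$,

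$$
e_k^{(j)}=0,\qquad|e_i^{(j)}|\ge cM\quad\text{for } i\in N\setminus\{k\}. \tag{6.1}
$$

For $j=0$ this follows from condition 3.

Suppose (6.1) holds at stage $j$. At least $\alpha n$ windows miss $O$, and the corresponding residuals are $O(1)$. So is $e_k^{(j)}$. By (Q2), $s_j=O(1)$. Hence, once $M$ exceeds a bound that does not depend on $j$,

$$
\delta_k^{(j+1)}=1,\qquad\delta_i^{(j+1)}=0\quad\text{for } i\in N\setminus\{k\}.
$$

Thus $k$ is the only point of positive weight in its window, and $\hat y_k^{(j+1)}=M$.

Now take $i\in N$ with $i>k$; the case $i<k$ is symmetric. Since $h(x_i)\ge h(x_k)>x_i-x_k$, the point $k$ has a fixed positive weight $v_k=w_k(x_i)$ in the fit at $x_i$. Also $x_i-h(x_i)\ge x_k-h(x_k)$, so the window of $x_i$ has no point to the left of $N$. All other points of positive weight are therefore clean and lie to the right of $N$, hence to the right of $x_i$. Call their weights $v_l$, and let $V=\sum v_l$.

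We have $\hat y_i^{(j+1)}=p_iM+O(1)$, where $p_i$ is the coefficient of $y_k$. If $V=0$, then $p_i=1$. If $d=0$, then $p_i=v_k/(v_k+V)$. In the remaining case, Jacobi's formula gives

$$
p_i=\frac{v_k\sum_lv_l(x_l-x_k)(x_l-x_i)}{v_k\sum_lv_l(x_l-x_k)^2+\sum_{l<l'}v_lv_{l'}(x_l-x_{l'})^2}.
$$

This is at most 1. Let $\Delta$ be the smallest gap between abscissas and $H=x_n-x_1$. The numerator is at least $v_kV\Delta^2$, and the denominator is at most $V(1+V)H^2\le nVH^2$. So in every case

$$
v_k\Delta^2/(nH^2)\le p_i\le1 .
$$

Finally, $e_i^{(j+1)}=(z_i-p_i)M+O(1)$, and $z_i$ is either 0 or greater than 1. Thus $|z_i-p_i|$ is bounded below independently of $j$ and $M$, which proves (6.1) at stage $j+1$. ∎

*Theorem 2:* Let $d$ be 0 or 1, and let $1/2\le\alpha<1$.

(a) Suppose the abscissas are equally spaced and $4\le r\le(1-\alpha)n$. Then, for any clean responses, $m^*(t)\le2$ for every $t$, and $m^*(t)=1$ for $t\le2$.

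(b) Suppose Condition A holds, the abscissas are distinct, and $0<f<(1-\alpha)/2$. Then, for all large $n$, $m^*(t)\le3$ for every $t$.

The bounds 2 and 3 are achieved by replacements that work for all $t$ simultaneously.

*Proof:* (a) Take $x_i=i$ and $q=\lfloor r/2\rfloor\ge2$. For $q<i\le n-q$ we have $h(x_i)=q$. By symmetry of the window, the initial fit at such an $i$ is $\sum_u\omega_uy_{i+u}$, where $\omega_u$ is proportional to $W(u/q)$ and $\sum_u\omega_u=1$. Note that $\omega_u>0$ exactly when $|u|<q$. For $i\le q$ the window is $\{1,\ldots,r-1\}$, and for $i>n-q$ it is $\{n-r+2,\ldots,n\}$. In these two cases $h(x_i)\ge q$.

Let $k=r$ and $O=\{k,k+1\}$. Since $2r\le n$, the windows meeting $O$ are exactly those of $i=k-q+1,\ldots,k+q$. All these indices satisfy $q<i\le n-q$. So $k$ minimizes $h$, and $N=\{i:|i-k|<q\}$. Condition 1 of Lemma 2 holds because $2q\le r$, and condition 2 holds because $\omega_1>0$.

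For condition 3, note that $1-\omega_0\ge2\omega_1$ and take $z_{k+1}=(1-\omega_0)/\omega_1\ge2$. Then $(I-R)z$ vanishes at $k$. At $k+1$ it equals $(1-\omega_0)z_{k+1}-\omega_1\ge3\omega_1>0$. At any other $i\in N$ it equals $-\omega_{i-k}-z_{k+1}\omega_{i-k-1}<0$. Lemma 2 gives $m^*(t)\le2$ for $t\ge1$. The same data serve for $t=0$, since $e_k^{(0)}=0$.

Now replace only $y_k$, by $M$. Then $\hat y_k^{(0)}=\omega_0M+O(1)$. All residuals on $N$ grow in proportion to $M$. The other $n-2q+1>\alpha n$ residuals are $O(1)$, so $s_0=O(1)$. For large $M$ the whole of $N$ is rejected, and $\hat y_k^{(1)}=M$ by the convention for empty windows. Hence $\delta_k^{(2)}=1$.

By the Cauchy–Schwarz argument at the end of Lemma 1, the coefficient of $y_k$ in $\hat y_k^{(2)}$ is at least the reciprocal of the total weight in the window. So $\hat y_k^{(2)}\ge M/(2q-1)+O(1)$. Thus $m^*(t)=1$ for $t=0,1,2$.

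(b) Let $k$ minimize $h(x_i)$. For $r\ge3$ we have $h(x_2)<h(x_1)$ and $h(x_{n-1})<h(x_n)$, so $1<k<n$. Put $O=\{k-1,k,k+1\}$. A window consists of at most $r-1$ consecutive indices, including its own. So at most $2r-1$ windows meet $O$, and condition 1 holds for large $n$.

Apply Lemma 1 with $\alpha=1$ and $\delta\equiv1$. All entries of $R$ are at most $C_0/n$ in absolute value. Since $F$ is strictly increasing, the largest gap between abscissas tends to zero. Hence $r_{k\pm1}(x_k)\ge1/(2n)$ for large $n$. This shows that $O\subset N$ and gives condition 2.

Let $A_i$ be the $i$th row of $I-R$, restricted to the three columns in $O$. For large $n$, the signs of $A_k$ are $(-,+,-)$, its middle entry is near 1, and its other entries are near 0. The vectors $z$ with $z_k=1$, $z_{k\pm1}>1$, and $A_kz=0$ therefore form a nonempty open segment. A row $A_i$ annihilates at most one point of this segment unless it is a multiple of $A_k$. So condition 3 follows if no $A_i$ with $i\in N\setminus\{k\}$ is such a multiple.

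For $i=k\pm1$, the entry of $A_i$ in column $i$ is near 1 and its middle entry is near 0. So $A_i$ is not a multiple of $A_k$.

For any other $i\in N$, the entries of $A_i$ are $-w_l(x_i)P(x_l)/n$, where $P$ is a polynomial of degree at most 1 with $P(x_i)\ge1$. If $A_i$ were a nonzero multiple of $A_k$, then $P$ would change sign twice. If $A_i$ were zero, then $P$ would vanish at $x_k$ and at the neighbor of $x_k$ on the side of $x_i$, since both lie in the window of $x_i$. Neither is possible.

Lemma 2 now applies. As before, its data also serve for $t=0$. ∎
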